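# Multi-rate Sequential Data Transmission with Two Transmitters Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the broadcast of one data sequence over binary erasure channels to receivers that decode it sequentially at different rates. With one transmitter, a known inequality decides whether a given set of receivers can be served. We prove that with two transmitters no algorithm decides whether a finite list of receivers, with rational capacities and rates, is achievable. The proof converts any nonzero rational polymatroid into a list that is achievable exactly when the polymatroid is almost entropic. It also yields a two-transmitter list that is achievable, but not by linear codes. The results concern exact achievability, and the number of receivers is not bounded.

## 1. Introduction

Suppose that two servers stream the same video. Each viewer loses its own fraction of the symbols from each server, and wants to play the video from the start at its own speed. Given these losses and speeds, we would like to know whether one code can serve all the viewers.

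This model, *multi-rate sequential data transmission*, was introduced by Li [1], who solved it for one transmitter. Receivers with capacities $c_1<\dots<c_k$ and rates $0=r_0\le r_1\le\dots\le r_k$ can be served if and only if
$$\sum_i \frac{r_i-r_{i-1}}{c_i}\le 1 .$$
The same region governs priority encoding transmission [2] and is closely related to multilevel diversity coding [3]. For several transmitters, Li showed that superposition codes can be suboptimal and solved some on-off networks. The general feasibility question was left open, as was the optimality of a linear sub-block construction in more general settings. We show that the feasibility question is undecidable as soon as there are two transmitters, and that linear codes do not suffice there.

Chan and Grant embedded entropy functions in network coding problems [4], including multicast of two nested messages [5], and linear network codes are known to be insufficient [6]. Undecidability is known for network coding [7] and for membership in the almost entropic cone [8]; the latter is the problem we reduce from. Recent results also give undecidability with a fixed number of random variables [9] and uncomputability for a fixed Gaussian relay network [10]. These constructions are free to design a network, a channel or a system of constraints. Here the network is two erasure channels without relays or feedback, all receivers want the same sequence, and a receiver is described by three numbers.

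Our construction uses four nested families of information, indexed by the two capacities, the elapsed time and the length of the decoded prefix. The first capacity and the time select an element $i$ of a polymatroid $f$. The second capacity and the prefix select a subset $S$. The overlap between the two selections records $f(\{i\})+f(S)-f(S\cup\{i\})$. The idea that four nested families can carry arbitrary structure is suggested by the work of Billey and Vakil on four flags [11]. The main difficulty is to prove that *every* code serving the receivers, linear or not, contains this structure.

Section 2 states the results. Sections 3 and 4 construct the codes and the receivers. Sections 5 to 7 prove the converse, and Section 8 treats linear codes.

## 2. Formulation of the Two-Transmitter Problem

The message $M_1,M_2,\dots$ consists of independent uniform bits. Each transmitter sends one bit per channel use. This bit may depend on the whole message and on a random variable $Q$ that is independent of the message and known to all parties. A receiver with capacities $\mathbf c=(c_1,c_2)$ gets each bit of Transmitter $k$ independently with probability $c_k$, and an erasure otherwise.

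**Definition 1** (achievable list). As in [1], a pair $(r,\mathbf c)$ is *$\epsilon$-admissible* by a code if, for all large $N$, after $N$ channel uses the receiver can estimate each of the first $N(r-\epsilon)$ message bits with error probability at most $\epsilon$. A finite list of pairs is *achievable* if for every $\epsilon>0$ one code makes all of them $\epsilon$-admissible.

A polymatroid is a monotone submodular set function $f$ with $f(\emptyset)=0$. We write $f(S;T)=f(S)+f(T)-f(S\cup T)$. It is *almost entropic* if it is a limit of entropy functions of finite-valued random variables.

**Theorem 2.** *There is an algorithm that converts a nonzero rational polymatroid $f$ into a finite list $\mathcal R(f)$ of rational pairs for two transmitters, such that $\mathcal R(f)$ is achievable if and only if $f$ is almost entropic.*

We use the following known facts.

* **(F1)** Almost entropic polymatroids form a closed convex cone, which is closed under conditioning on a subset (see [12]). Each is a limit of $\varphi_\nu/\nu$ with $\nu\to\infty$, where $\varphi_\nu$ is the entropy function of *quasi-uniform* variables: every subcollection is uniform on its support [13].
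* **(F2)** (Ahlswede–Körner lemma; see [14] and [15, Proposition 3.13].) If $h$ is almost entropic and $X,Y$ are sets of elements, then $h$ has an almost entropic extension by an element $z$ with $h(z|X)=0$ and $h(X'|z)=h(X'|Y)$ for all $X'\subseteq X$.
* **(F3)** No algorithm decides whether an integer set function is almost entropic [8, Theorem 1].

**Corollary 3.** *For any fixed number of transmitters that is at least two, achievability of finite rational lists is undecidable.*

*Proof.* Combine Theorem 2 with (F3), giving every receiver capacity zero from any further transmitters. ∎

From now on one unit of time is two channel uses. The *point* $(x,y)\in[0,2]^2$ stands for the capacities $(x/2,y/2)$, and the *level* $\alpha$ stands for the rate $\alpha/2$. Levels are the powers of two in $[\mu,1]$, where $\mu$ is a small power of two. Powers of two may have negative exponents throughout.

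## 3. Coding from Templates

Our codes repeat one finite pattern at all time scales.

**Definition 4** (template). A *template* consists of a polymatroid $\varphi$ on a finite set of *items*, each with a *position*, and a finite set of *streams*. A stream has a transmitter, a set of items called its *content*, a *time* $\tau$ and a *length* $\ell$. Positions and times are powers of two, and $\sum\ell/\tau=1$ for each transmitter. The *size* of a set of items is its rank. Every stream also has a *mask*, which is an independent item of size $2\ell$ at position $\mu\tau$.

A stream will carry random hash bits of its content and mask. Its *received length* at $(x,y)$ is $x\ell$ or $y\ell$, according to its transmitter. Define
$$\Phi(t,m)=\min_{\mathcal S}\Big\{\varphi\big(\text{contents and masks of }\mathcal S\ \big|\ \text{items at positions}\le m\big)+\sum_{\text{streams not in }\mathcal S}\text{received length}\Big\},\tag{1}$$
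where only streams with time at most $t$ are considered. Formula (1) is the conditional rank in an iterated principal extension of $\varphi$, so the Shannon inequalities apply to it. Put
$$H^*_\alpha(x,y)=\int_0^\infty\Phi(1/s,\alpha/s)\,ds,\qquad g_\alpha(x,y)=\sum_{p}\frac{\Phi(p/\alpha,p/2)-\Phi(p/\alpha,p)}{p},\tag{2}$$
where $p$ runs over the positions. Each numerator is a conditional mutual information. Hence $g_\alpha$ is nonincreasing in $\alpha$ and nondecreasing in $x$ and $y$. Moreover,
$$H^*_{\alpha/2}-H^*_\alpha=\tfrac\alpha2\, g_\alpha,\qquad H^*_\mu+\mu g_\mu=x+y.\tag{3}$$
The first identity follows by writing $\Phi(t,m)$ as a telescoping sum over $p>m$. For the second, note that a stream with an unknown mask contributes its received length to (1). Therefore $g_\alpha=g_\mu$ for $\alpha\le\mu$, and $H_\alpha^*\to x+y$ as $\alpha\to0$.

**Lemma 5.** *If $\varphi$ is almost entropic, then every finite list of receivers $(x,y)$ at levels $\alpha$ with $g_\alpha(x,y)\ge1$ is achievable.*

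*Proof.* Represent the items by quasi-uniform variables with entropies $\nu\varphi+o(\nu)$. Let each stream consist of $\lfloor2\nu\ell\rfloor$ independent random Boolean functions of its content and mask. The functions are part of $Q$.

The bits received from the streams with time at most $t$ have entropy $\nu\Phi(t,m)+o(\nu)$, given the functions, the erasure pattern and the items at positions at most $m$. The upper bound is immediate. For the lower bound, draw the items twice, and let $\mathcal S$ be the set of streams whose inputs agree. Quasi-uniformity shows that the average collision probability of the known items and the received bits is at most
$$\sum_{\mathcal S}2^{-H(\text{known items, inputs of }\mathcal S)-\#\{\text{bits received from the other streams}\}}.$$
Entropy is at least minus the logarithm of the collision probability, and the numbers of received bits concentrate. This gives the lower bound.

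Call one independent copy of this system a *letter*. Generate the items at position $p$ from the lower items and an independent finite-valued seed $\Omega_p$, by sampling their conditional law. Given the lower seeds, the bits received by time $p/\alpha$ carry $\nu[\Phi(p/\alpha,p/2)-\Phi(p/\alpha,p)]+o(\nu)$ bits of information about $\Omega_p$.

Fix $\epsilon>0$, a large $\nu$, a large integer $\lambda$ and $\kappa=2^{1/\lambda}$. For $k\ge0$, let *slot* $k$ have $\lceil2\nu\kappa^k\rceil$ channel uses and let *batch* $k$ have $\lfloor\kappa^k\rfloor$ letters. Split the message into blocks, where block $k$ has $\lfloor(1-\epsilon)\nu\kappa^k\rfloor$ bits for $k\ge k_0$ and is empty otherwise.

The seeds $\Omega_p$ of batch $k$ form the codeword of block $k+\lambda\log_2p$ in an independent i.i.d. codebook. A stream of batch $k$ with time $\tau$ is sent in slot $k+\lambda\log_2\tau$, if that slot exists. The streams fit because $\sum\ell/\tau=1$.

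Consider a listed receiver that knows the blocks before block $k$. At the end of slot $k-\lambda\log_2\alpha$, it holds, for each $p$, the streams with time at most $p/\alpha$ of batch $k-\lambda\log_2p$. In that batch the lower seeds are known, the seeds $\Omega_p$ encode block $k$, and the higher seeds are independent noise. These batches form parallel memoryless channels with total mutual information $\kappa^k(\nu g_\alpha-o(\nu))$, up to rounding.

By the channel coding theorem, the error probability for block $k$ is exponentially small in $\kappa^k$. These probabilities sum to less than $\epsilon$ when $k_0$ is large. The asymptotic decoding rate is at least $(1-\epsilon)\alpha/(2\kappa)$, which is arbitrarily close to $\alpha/2$. ∎

## 4. Construction of the Receivers

Let $f$ be a polymatroid on $[n]=\{1,\dots,n\}$, scaled so that $f([n])=1$.

### 4.1. The template

Put $P=n+2$, $L=2^{n+1}-1$ and $\omega=10^{-4}/P$. Let $S_q=[n]$ for odd $q\le L$, and let $S_2,S_4,\dots,S_{L-1}$ be the proper subsets of $[n]$. Let $T_0=[n]$, $T_i=\{i\}$ for $1\le i\le n$, and $T_{n+1}=T_{n+2}=\emptyset$.

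Let $t_P$ be the least power of two that is at least $\max(\omega^{-P-3},2^{L+1})$. Define
$$t_{i-1}=2^{2L+1}t_i,\quad \beta_i=1/t_i,\quad \mu=2^{-L-2}\beta_0\beta_1,\quad \gamma_0=\gamma_1=\mu,\quad\gamma_i=\beta_{i-1}\ (i\ge2),$$
$$\bar x=\omega^{P+1}\mu,\qquad x_i=\omega^{P+1-i}\bar x\ \ (0\le i\le P+1),\qquad \xi_j=\omega^{j-P-1}\bar x\ \ (1\le j\le P),$$
$$\eta=\omega x_0,\qquad w=\omega\mu\eta/L,\qquad\delta=w^2,\qquad y_q=1-\bar x+qw\ \ (0\le q\le L).$$
Thus $\delta\ll w\ll\eta\ll x_0\ll\dots\ll x_P\ll\bar x\ll\xi_P\ll\dots\ll\xi_1\ll\mu$. We call the interval $[x_i/8,4x_i]$ *column $i$*, and the line $y=y_q$ *row $q$*.

The items $U=(U_1,\dots,U_n)$ have rank function $\delta f$ and position 1. The following items are independent of $U$ and of each other.

| Item | Size | Position |
|---|---|---|
| $J_0,\dots,J_P$ (together $J$) | $\eta$ each | $1$ |
| $R_j$, $1\le j\le P$ (together $R$) | $(x_{j+1}-x_j)/2$ | $1/2$ |
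| $\Pi_q$, $1\le q\le L$ | $\delta$ | $2^{-q}$ |
| $N_q$, $1\le q\le L$ | $wy_{q-1}$ | $1$ |
| $F_1,F_2$ | $2$ each | $1$ |

Finally, $E_q$ is a hash of $(U_{S_q},\Pi_q)$ of size $\delta$, at position 1. Formally it is the principal extension given by the minimum in (1). It acts as $U_{S_q}$ encrypted with the pad $\Pi_q$: it is equivalent to $U_{S_q}$ given $\Pi_q$, and is independent of the other items when $\Pi_q$ is absent.

Transmitter 1 has the following streams. The length of each is the size of its content divided by its threshold.

| Type | Content | Time | Threshold |
|---|---|---|---|
| (a) | $U,R$ | $t_0$ | $x_0/8$ |
| (b), $1\le i\le P$ | $U_{T_i},J_i$ | $t_i$ | $x_i/8$ |
| (c), $0\le i\le P$ | $U,J$ | $2t_i$ | $x_i/8$ |
| (d), $1\le j\le P$ | $R_j$ | $t_j/2$ | $x_1/8$ |
| (e) | $U,J$ | $1$ | $\xi_P$ |
| (f), $1\le j\le P$ | $R_j$ | $1/2$ | $\xi_j$ |

It also has two streams with time 1. One has empty content and length $\omega$. The other has content $F_1$ and the remaining length. That length is at least $0.99$, because $\ell/\tau\le16\omega^2$ for types (a)–(d) and $\ell/\tau\le2\omega$ for types (e) and (f).

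Transmitter 2 has, for each $q\ge1$, a stream with content $(E_q,N_q)$, time 1 and length $w$. It also has a stream with content $F_2$, time 1 and length $1-Lw$.

*Remark.* The items $J_i$ and $N_q$ hide secrets below a threshold, as in ramp secret sharing [16]. The items $R_j$ make different columns correspond to different rates. The streams (c), (e) and (f) repeat information, and the converse will use them to show that all columns refer to the same $U$.

### 4.2. Evaluation of the template

Write
$$A^*_\alpha(x)=H^*_\alpha(x,0),\qquad B^*_\alpha(y)=H^*_\alpha(0,y),\qquad D^*_\alpha=A^*_\alpha+B^*_\alpha-H^*_\alpha .$$
Let $k_j=\delta+(P+1)\eta+\bar x-x_j$. Let $\sigma_j\in[0.99,1]$ be the length of the $F_1$ stream plus twice the total length of the streams (f) with index less than $j$.

**Lemma 6.** *The following hold at all levels unless a range is stated.*

1. *$H^*_1=0$. In the variable $y$, the function $H^*_\alpha$ has slope $1-\alpha$ on $[0,y_0]$ and slope $(1-\alpha)(1-Lw)$ on $[y_L,2]$. Also $B^*_\alpha(y)$ is affine in $\alpha\in[\mu,2^{-L}]$.*
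2. *For $\alpha\ge\beta_P$ and $x\le4\bar x$, the function $A^*_\alpha$ is linear and $D^*_\alpha(x,y_q)=0$.*
3. *$A^*_\alpha$ is affine on $[\xi_j,3\xi_j]$, and equals $(1-\alpha)(k_j+\sigma_jx)$ there if $\alpha\ge\gamma_j$.*
4. *$A^*_\alpha$ is affine on column $i$. There, with $j=\max(i,1)$,*
$$g_\alpha(x,0)=k_j+\sigma_jx\qquad(\gamma_i<\alpha\le\beta_i/2).\tag{4}$$
*Also, for $x$ in column $i$ and $q\ge1$,*
$$t\,D^*_{m/t}(x,y_q)=\delta\int_m^\infty f\big(T(s);S(s)\big)\,ds.\tag{5}$$
*Here $T(s)$ is $[n]$ up to $s=t/(2t_i)$, then $T_i$ up to $s=t/t_i$, and then $\emptyset$. Likewise $S(s)$ is $[n]$ up to $s=2^{q-1}m$, then $S_q$ up to $s=2^qm$, and then $\emptyset$.*
5. *For $x\le\omega x_0$, the value $D^*_\mu(x,y_q)$ is the same for all $q\ge1$.*

*Proof.* At levels $\alpha\ge\mu$, the masks of all streams already sent are known. Call a stream *full* if its received length is at least the size of its content. In (1), a full stream can be replaced by its content, which we then regard as known. Any other stream contributes zero if its content is known. It contributes its received length if it can be charged to an unknown independent item in its content, provided the total charge to that item does not exceed the item's size.

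On row $q$, the streams containing $E_1,\dots,E_q$ are full, and the later ones are charged to their own $N_{q'}$. All are charged for $y\le y_0$, and all are full for $y\ge y_L$. Transmitter 2 has sent everything at time 1, and no position exceeds 1. This proves part 1.

For Transmitter 1, charge (b) to $J_i$, (c) and (e) to $J_0$, (a) to $R_P$, and (d) and (f) to $R_j$. In the ranges of $x$ in the lemma, each relevant stream of types (a)–(f) is either full or has $x/\text{threshold}\le32\omega$. The total charge to each of these items is therefore less than half its size. Whenever the charged item is known, so is the content, with one exception: stream (a) in part 5. Apart from this exception, (1) is affine in $x$, and only full streams overlap with Transmitter 2.

At levels $\alpha\ge\beta_P$, the streams (a)–(d) are unsent or have known content. This gives part 2.

For part 3, evaluate (2) at $\alpha>\gamma_j$. Position 1 contributes the size of $(U,J)$ and the $F_1$ stream. Position $1/2$ contributes twice the size of $(R_j,\dots,R_P)$ and twice the received lengths of the remaining streams (f). The total is $k_j+\sigma_jx$. The same count gives (4), with the contents now supplied by (a), (c) and (d).

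At scale $s>m$, the full streams of Transmitter 1 reveal $U_{T(s)}$. The pad $\Pi_{q'}$ is known exactly when $s\le2^{q'}m$. One of any two consecutive sets $S_{q'}$ is $[n]$, so row $q$ reveals $U_{S(s)}$. This gives (5).

In part 5, there is no overlap while $R$ is unknown. Once $R$ is known, so is $\Pi_1$, and then every row $q\ge1$ reveals all of $U$. ∎

We record what (5) gives in column $i$:

* $D^*_\alpha(x,y_q)$ does not depend on $x$, and it vanishes for $\alpha\ge\beta_i$.
* It does not depend on $q\ge1$ at $\alpha=\beta_i/2$.
* It is proportional to $\alpha$ for $\alpha\le2^{-L-1}\beta_i$. This range includes $\gamma_i$ and $2\gamma_i$.

### 4.3. The list

Because of $F_1$ and $F_2$, each $g_\alpha$ is strictly increasing in $x$ and $y$. It is also continuous and piecewise linear, with computable rational coefficients.

For $i\ge1$, define $\hat x_i$ by $k_i+\sigma_i\hat x_i=\bar x+\eta/4$. Take the rows $0,\dots,L$ and the vertical lines at the following values of $x$:

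* $0,\ 2\bar x,\ 4\bar x$, and $\xi_j,\ 2\xi_j,\ 3\xi_j$ for $1\le j\le P$;
* $x_0/8,\ x_0/4,\ 3x_0/8$, and $x_i/8,\ \hat x_i,\ 2x_i,\ 4x_i$ for $1\le i\le P$;
* the solution of $g_\mu(x,y_q)=1$, for each $q\ge1$.

On each of these lines and for each level $\alpha$, let $c_\alpha$ be the point where $g_\alpha=1$. The list $\mathcal R(f)$ consists of all the receivers $c_\alpha$, each at its level $\alpha$. On every line, $c_\mu\le c_{2\mu}\le\dots\le c_1$.

**Lemma 7.** *All these points exist, and $c_\mu\ne c_{2\mu}$ on every vertical line. They are located as follows.*

1. *On the lines $x=2\bar x,4\bar x,\xi_j,2\xi_j,3\xi_j$, all have $0<y\le y_0$. On $x=0$, all have $y>1-\bar x/2$.*
2. *On each row, all have $x\le2\bar x$. The point $c_\mu$ has $x\le\omega x_0$, and $g_{2\mu}(x,y_L)<1$ at this $x$.*
3. *On $x=2x_i$ and $x=4x_i$, the points with $\alpha\le\beta_i$ have $y<y_0$, and the others have $y>y_L$.*
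4. *On $x=x_i/8$ for $i\ge1$, and on the three lines in column $i=0$, the points with $\gamma_i<\alpha\le\beta_i/2$ have $y_L<y<1-\bar x/2$.*
5. *On each row, for $i\ge1$, the points with $\gamma_i<\alpha\le\beta_i/2$ have $x_i/2<x<\hat x_i$. Also $g_{\beta_i}(\hat x_i,y_L)<1$.*
6. *On the lines in column 0, $c_\mu$ has $y<1-2\bar x$. On $x=2x_1$, the point $c_{2\mu}$ has $y>1-2\bar x$.*

*Proof.* The streams containing the $E_q$ change $H^*$ by at most $2Lw$. By (3),
$$|g_\alpha(x,y)-g_\alpha(x,0)-y|\le6Lw/\mu=6\omega\eta .$$
Also $y_L-y_0\le\omega\eta$. So it suffices to estimate $g_\alpha(x,0)$, and the surface $g_\alpha=1$ meets the rows where this value is close to $\bar x$.

We always have $0.99x\le g_\alpha(x,0)\le x/\mu$. This gives existence, part 1 and the first claim of part 2.

The term $p=\mu$ of (2) gives $g_\mu-g_{2\mu}\ge(\omega x+w(y-y_1)^+)/\mu$. Hence $c_\mu\ne c_{2\mu}$ on vertical lines, and $g_\mu(x,0)\ge3\bar x$ for $x\ge\omega x_0$. For $x\le\omega x_0$, the value $g_{2\mu}(x,0)$ is at most three times the total received length, which makes it less than $\bar x/2$. This completes part 2 and, with (4), gives part 6.

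In column $i\ge1$, compare level $\beta_i$ with (4). The same items $R_j$ are delivered, but $J_0$ is not, and its charge is below $\eta/2$. At level $2\beta_i$ the item $R_i$ is not delivered either. Thus
$$\eta/2\le k_i+\sigma_ix-g_{\beta_i}(x,0)\le(P+2)\eta,\qquad g_{2\beta_i}(x,0)\le\bar x-x_{i+1}/2 .$$
These bounds and (4) give parts 3, 4 and 5. ∎

*Proof of achievability in Theorem 2.* Suppose that $f$ is almost entropic. Adding independent items preserves this property. So does adding the $E_q$, by the hashing calculation in Lemma 5. Hence $\varphi$ is almost entropic, and Lemma 5 applies to $\mathcal R(f)$. ∎

## 5. Tools for the Converse

Assume now that $\mathcal R(f)$ is achievable. We first remove errors and fluctuations by averaging over logarithmic time, following [1, Section 6].

Give every channel use of each transmitter an independent uniform label in $[0,2]$. For a finite union of intervals $\Lambda$, let $Y_k(\Lambda,t)$ consist of the bits sent by Transmitter $k$ up to time $t$ whose labels lie in $\Lambda$. Let $M^m$ denote the first $m$ message bits. Here $t$ and $m$ are powers of two.

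For a finite collection of these variables, multiply all $t$ and $m$ by $2^\nu$, take the joint entropy given $Q$ and the labels, and divide by $2^\nu$. Average over $\nu_0\le\nu\le\nu_1$, where $\nu_0$ is large enough to make all lengths integers. Let $\nu_1\to\infty$, and then let $\epsilon\to0$ for a sequence of $\epsilon$-admissible codes, each along a fixed ultrafilter.

Call the limit $h$, and write $I$ for its mutual information. By (F1), $h$ is almost entropic on every finite collection. Doubling all $t$ and $m$ doubles $h$. Define
$$H_\alpha(x,y)=h\big(Y_1([0,x],1),Y_2([0,y],1)\mid M^\alpha\big),$$
and define $A_\alpha,B_\alpha,D_\alpha$ from $H_\alpha$ as before. For label sets of measures $x$ and $y$, time $t$ and prefix $m$, the conditional entropy is $tH_{m/t}(x,y)$.

**Lemma 8.**

1. *$H_\alpha$ is nondecreasing and concave in each of $x,y$, and its increments in $y$ are nonincreasing in $x$. The function $D_\alpha$ is nonnegative and nondecreasing in $x,y$.*
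2. *On the levels, $H_\alpha$ is convex in $\alpha$, and $D_\alpha/\alpha$ is nonincreasing.*
3. *For $y<y'$,*
$$H_\alpha(x,y')-H_\alpha(x,y)\le(1-\alpha)(y'-y)+\alpha\,[H_1(x,y')-H_1(x,y)].$$
4. *At a listed receiver of level $\alpha$, we have $H_{\alpha/2}-H_\alpha=\alpha/2$ and $H_\alpha\le x+y-\alpha$.*

*Proof.* Part 1 follows from submodularity, because the entropies depend only on the measures of the label sets and are Lipschitz in them.

For part 2, both $t[H_{m/t}-H_{2m/t}]$ and $tD_{m/t}$ are mutual informations that increase with $t$. Compare $t$ with $2t$.

For part 3, split the additional bits at time $\alpha$. The early ones have conditional entropy at most $\alpha[H_1(x,y')-H_1(x,y)]$, and there are $(1-\alpha)(y'-y)$ later ones.

Part 4 is Fano's inequality. ∎

Denote the deviations from the template by
$$e=H-H^*,\qquad a=A-A^*,\qquad b=B-B^*,\qquad d=D-D^*=a+b-e .$$
By (3) and Lemma 8(4), on every line of the list,
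$$e_\mu(c_\mu)\le0,\qquad e_{\alpha/2}(c_\alpha)=e_\alpha(c_\alpha)\quad(\alpha>\mu).\tag{6}$$
In particular, if $e_\alpha(c_{2\alpha})\le e_\alpha(c_\alpha)$ for a range of levels, then $e_\alpha(c_\alpha)$ is nonincreasing over that range. We call this the *chain argument*. The next lemma carries equalities backwards along a line.

**Lemma 9.** *Let $\Sigma$ be a segment of a listed line, and let $p\in\Sigma$. Suppose that for $\alpha'\le\alpha\le\alpha''$ the function $H^*_\alpha$ is affine on $\Sigma$, with a slope that is affine in $\alpha$. Suppose that $c_\alpha\in\Sigma$, $c_\alpha\ge p$ and $e_\alpha(c_\alpha)=0$ for $\alpha'<\alpha\le\alpha''$. Suppose also that each of $e_{\alpha'},e_{\alpha''}$ vanishes at two points of $\Sigma$ that do not precede $p$. Then $e_\alpha(p)\le0$ for $\alpha'\le\alpha\le\alpha''$.*

*Proof.* The function $e_\alpha$ is concave on $\Sigma$. So $e_\alpha(p)\le0$ whenever it vanishes at two points not preceding $p$. This covers $\alpha'$, $\alpha''$ and, by (6), every intermediate level with $c_\alpha\ne c_{2\alpha}$.

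If $c_\alpha=c_{2\alpha}$, then $g_\alpha=g_{2\alpha}$ at that point, and hence on all of $\Sigma$. Then $H^*(p)$ is affine on the levels $\alpha/2,\alpha,2\alpha$, so $e(p)$ is convex on them. The remaining levels follow by convexity. ∎

## 6. Entropies Forced by the Receivers

### 6.1. Each transmitter separately

**Lemma 10.** *We have $H_1\equiv0$, and $e_\alpha$ is nonincreasing in $y$ on $[0,y_0]$. Moreover $a_\alpha=0$ on each $[\xi_j,3\xi_j]$ at all levels, and on $[0,4\bar x]$ for $\alpha\ge\beta_P$.*

*Proof.* Take one of the lines $x>0$ in Lemma 7(1). Apply Lemma 8(3) between $c_\alpha$ and $c_{2\alpha}$, and sum over $\alpha\le1/2$ using (6). This gives $H_1(c_1)\le\frac12H_1(c_1)$.

Thus $H_1$ vanishes at a point with positive coordinates. By concavity $A_1$ and $B_1$ vanish identically, and so does $H_1\le A_1+B_1$. Lemma 8(3) now gives the monotonicity of $e_\alpha$.

The chain argument gives $e_\alpha(c_\alpha)=0$ at all levels on these lines. Hence $a_\alpha(x)=e_\alpha(x,0)$ is nonnegative by monotonicity and nonpositive by Lemma 9. On each stated interval, $a_\alpha$ is concave and vanishes at both ends and at an interior point. It therefore vanishes throughout. ∎

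**Lemma 11.** *We have $b_\alpha(y_0)\ge0$. For $\alpha\le\beta_P$, the function $b_\alpha$ vanishes at $y_1,\dots,y_L$ and on $[y_L,1-\bar x/2]$. Each $e_\alpha$ is nonincreasing in $y$ on $[y_L,2]$. On every listed vertical line,*
$$e_\alpha(x,y)\ge0\quad\text{if }y\ge y_L\text{ and }g_{2\alpha}(x,y)\le1.\tag{7}$$

*Proof.* Fix a row $q\ge0$. For $\alpha\ge\beta_P$ and $x\le4\bar x$, we have $e_\alpha=b_\alpha(y_q)-D_\alpha$, which is nonincreasing in $x$. The chain argument, which ends with $e_1=0$, gives $b_\alpha(y_q)\ge D_\alpha(c_\alpha)\ge0$ at these levels.

Put $\rho=2\beta_P$. By (6) and Lemma 8(2),
$$b_{\rho/2}(y_q)-b_\rho(y_q)=D_{\rho/2}(c_\rho)-D_\rho(c_\rho)\ge-\tfrac12b_\rho(y_q).$$
So the affine function of $\alpha$ that agrees with $b_\alpha(y_q)$ at $\rho/2$ and $\rho$ is nonnegative on $[0,\rho/2]$. By Lemma 6(1), $b_\alpha(y_q)$ is convex on $[\mu,\rho]$, so it lies above this function at the lower levels. Therefore $b_\alpha(y_q)\ge0$ at all levels. If $b_\mu(y_q)\le0$, the affine function must be zero, and convexity gives
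$$b_\mu(y_q)\le0\ \Longrightarrow\ b_\alpha(y_q)=0\quad(\alpha\le\beta_P).\tag{8}$$

Next take the line $x=0$, where $e=b$. Each $b_\alpha$ is concave on $[y_L,2]$ and nonnegative at $y_L$. If it is nonpositive at $c_\alpha$, it is nonincreasing beyond $c_\alpha$. Starting from (6), induction and the chain argument give $b_\alpha(c_\alpha)=0$ at all levels.

Concavity and Lemma 9 now give $b_\alpha=0$ on $[y_L,1-\bar x/2]$. Hence $b_\alpha$ is nonincreasing on $[y_L,2]$. The function $d_\alpha$ is nondecreasing there, because $D^*_\alpha$ is constant in $y$. Thus $e_\alpha$ is nonincreasing, and the chain argument gives (7).

Finally, let $(x,y_q)$ be the point $c_\mu$ on a row $q\ge1$. Lemmas 6(5) and 7(2), together with (7), give
$$0\ge e_\mu(x,y_q)\ge b_\mu(y_q)+a_\mu(x)-d_\mu(x,y_L)=b_\mu(y_q)+e_\mu(x,y_L)\ge b_\mu(y_q).$$
Apply (8). ∎

For $x\le1/2$, let $W(x,t),W'(x,t),W''(x,t)$ be the bits of Transmitter 1 up to time $t$ with labels in $[0,x]$, $[\frac12,\frac12+x]$ and $[1,1+x]$, respectively. The following lemma limits how much a small sample can tell about any part of the message.

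**Lemma 12.** *Let $x\le\xi_j$, $m<m'\le t$ and $m/t\ge\gamma_j$. Then*
$$I(W(x,t);M^{m'}|M^m)=(k_j+\sigma_jx)(m'-m)-I\big(W(\xi_j,m');W'(\xi_j,t)\mid W(x,t),M^m\big).\tag{9}$$
*In particular, $a_{\alpha/2}\le a_\alpha$ on column $i$ for $\gamma_i<\alpha\le\beta_i/2$.*

*Proof.* Let $Y^t$ be a sample of Transmitter 1 up to time $t$, with label measure $z\in[\xi_j,3\xi_j]$. By Lemmas 6(3) and 10, $h(Y^t|M^m)=(t-m)(k_j+\sigma_jz)$. The same formula applies with $m'$ in place of $t$ or of $m$. Consequently,
$$h(Y^{m'}|M^{m'})=0,\qquad I(Y^t;M^{m'}|Y^{m'},M^m)=0.\tag{10}$$

Write $V=W(\xi_j,m')$ and $W=W(x,t)$. Apply (10) to the sample $(W,W'(\xi_j,t))$. When conditioning $V$ on this sample, we may discard its bits after time $m'$. Hence
$$h(V\mid W,W'(\xi_j,t),M^m)=\sigma_j(\xi_j-x)(m'-m).$$
The pair $(V,W)$ lies between $W(\xi_j,m')$ and $W(\xi_j,t)$. By (10) again,
$$I(W;M^{m'}|M^m)+h(V|W,M^m)=I(V,W;M^{m'}|M^m)=(k_j+\sigma_j\xi_j)(m'-m).$$
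Subtracting gives (9). The last claim follows from (3) and (4). ∎

### 6.2. The overlap between the transmitters

Consider either a row $q\ge1$ together with a column $i\ge1$, or a vertical line of Lemma 7(4) together with its column $i$. At the receivers $c_\alpha$ with $\gamma_i<\alpha\le\beta_i/2$, Lemma 11 gives $b_\alpha=b_{\alpha/2}=0$. Lemma 12 and (6) then give $d_{\alpha/2}(c_\alpha)\le d_\alpha(c_\alpha)$.

At $\alpha=2\gamma_i$ we also have $d_{\alpha/2}\ge d_\alpha/2$, by Lemma 8(2) and the proportionality of $D^*$ to $\alpha$. The two inequalities force both values to be nonnegative. Between consecutive receivers, $d_\alpha$ is nondecreasing along the line, since $D_\alpha^*$ is constant there. Therefore
$$0\le d_{\gamma_i}(c_{2\gamma_i})\le d_{2\gamma_i}(c_{2\gamma_i})\le d_{2\gamma_i}(c_{4\gamma_i})\le d_{4\gamma_i}(c_{4\gamma_i})\le\dots\le d_{\beta_i/2}(c_{\beta_i/2}).\tag{11}$$

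**Lemma 13.** *Let $i\ge1$ and $2\gamma_i\le\alpha\le\beta_i/2$. Then $a_\alpha=0$ on column $i$, and $d_\alpha(x,y_q)=0$ for $x_i/8\le x\le x_i/2$ and $q\ge1$.*

*Proof.* Take the line $x=2x_i$ or $x=4x_i$. By Lemma 7(3), its receivers cross the rows between the levels $\beta_i$ and $2\beta_i$. Since $D^*_{\beta_i}=0$ there, Lemma 11 gives $e_{\beta_i}(x,y_L)\le e_{\beta_i}(x,y_0)$.

The chain argument thus applies to the whole line. It shows that all $e_\alpha(c_\alpha)$ vanish, and that $e_{\beta_i}(x,y_0)=0$. Monotonicity and Lemma 9 give $a_\alpha(x)=0$ for all $\alpha\le\beta_i$.

On the line $x=x_i/8$, (7) and (11) give $a_\alpha(x)=e_\alpha(c_\alpha)+d_\alpha(c_\alpha)\ge0$ in the stated range of levels. A concave function that is nonnegative at $x_i/8$ and zero at $2x_i$ and $4x_i$ vanishes on the column. This proves the first claim.

Now take row $q$, on which $e=-d$ in this column and range. By Lemma 7(5) and (7),
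$$d_{\beta_i/2}(c_{\beta_i/2})\le d_{\beta_i/2}(\hat x_i,y_q)\le d_{\beta_i/2}(\hat x_i,y_L)=-e_{\beta_i/2}(\hat x_i,y_L)\le0.$$
So all these terms vanish, and so do all the terms of (11). Monotonicity gives $d_\alpha(x,y_q)\le0$ for $x_i/8\le x\le x_i/2$.

For the reverse inequality, let $\rho\ge2\gamma_i$ be the least level with $c_\rho\ne c_{2\rho}$ or $\rho=\beta_i/2$. Lemma 9 gives $d_\alpha(x,y_q)\ge0$ for $\rho\le\alpha\le\beta_i/2$. On $[\gamma_i,\rho]$, the function $D^*_\alpha$ is affine in $\alpha$. It is proportional to $\alpha$ at the first two levels, and hence throughout. Lemma 8(2) now gives $d_\alpha\ge(\alpha/\rho)d_\rho\ge0$ at the lower levels. ∎

**Lemma 14.** *Let $\alpha_0=2^{-L}\beta_0$ and $x\in\{x_0/8,x_0/4,3x_0/8\}$. Then $a_{\alpha_0}(x)=0$, and $e_\alpha(x,y_L)=0$ for $\alpha\ge\alpha_0$.*

*Proof.* The preceding proof and Lemma 7(6) show that $e_\mu(2x_1,y)=0$ for $y\le1-2\bar x$. Increments in $y$ are at least as large at $x$ as at $2x_1$. Hence $a_\mu(x)\le e_\mu(c_\mu)\le0$ on the vertical line through $x$.

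By (11), $e_\mu(c_{2\mu})=a_\mu(x)-d_\mu(c_{2\mu})\le0$. The chain argument now gives $e_\alpha(c_\alpha)=0$ for all $\alpha\ge2\mu$.

By (5), $D^*_\alpha(x,y_L)=\delta(\min(2^L\alpha,\beta_0)-\alpha)$ for $\alpha\le\beta_0$. This is strictly concave at $\alpha_0$, so $c_{\alpha_0}\ne c_{2\alpha_0}$. Lemma 9 and (7) prove the second claim.

It follows that $a_{\alpha_0}(x)=d_{\alpha_0}(c_{\alpha_0})\ge0$. On the other hand, $D^*_{\alpha_0}(\cdot,y_L)$ takes the same value in columns 0 and 1. Therefore
$$a_{\alpha_0}(x)=d_{\alpha_0}(x,y_L)\le d_{\alpha_0}(x_1/8,y_L)=0.\qquad∎$$

## 7. Recovering the Polymatroid

*Proof of the converse in Theorem 2.* Put $m_0=2^{-L}$, and condition everything below on $M^{m_0}$. Write $X\preceq Y$ for $h(X|Y)=0$. Only finitely many variables are used, so we may apply (F2) repeatedly.

**Step 1: common parts.** Suppose that $A_{m_0/t}$ is affine on the points $x,2x,3x$. Then any two of $W,W',W''$ are independent given the third. As in [14], apply (F2) with $X=\{W,W'\}$ and $Y=W''$. The new element $C=C(x,t)$ satisfies
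$$h(C)=I(W,W';W'')=I(W;W'')=I(W;C),$$
and the same holds with $W'$ in place of $W$. Thus $C\preceq W$, $C\preceq W'$ and $I(W;W'|C)=0$. Every common function of $W$ and $W'$ is therefore a function of $C$. In particular, $C(x,t)$ increases with $x$ and $t$.

Put $t_*=2^Lt_P$ and $\bar t=2t_0t_1$. Lemmas 10, 13 and 14 allow us to define
$$C_i=C(x_i/8,t_i)\ \ (0\le i<P),\qquad C_P=C(x_P/8,t_*),\qquad K_j(\tau)=C(\xi_j,\tau)\ \ (m_0\le\tau\le m_0/\gamma_j).$$
Let $K=K_1(t_0)$ and $Z=K_1(1/2)$. Then $Z\preceq K$, and $C_i\preceq K$ for every $i$.

For $m_0\le m\le\tau$, we claim that
$$K_j(m)\preceq M^m,\qquad h(K_j(m))=k_j(m-m_0),\qquad I(K_j(\tau);M^m|K_j(m))=0.\tag{12}$$
The first two statements follow from Lemmas 6(3) and 10. For the third, put $V=W(\xi_j,m)$ and $V'=W'(\xi_j,m)$. By (10), $K_j(\tau)$ is independent of $M^m$ given either $V$ or $V'$. Hence
$$I(K_j(\tau);M^m|K_j(m))=I(K_j(\tau);V|K_j(m))\le I(V';V|K_j(m))+I(K_j(\tau);V|V')=0 .$$

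By Lemma 13, the last term in (9) vanishes when $x$ is in column $j$ and both $m/t$ and $m'/t$ lie in $[2\gamma_j,\beta_j/2]$. With $m=m_0$, this says that $K_j(m')\preceq W(x,t)$. By symmetry the same holds for $W'$. We obtain
$$K_i(1/2)\preceq C_i\quad(1\le i<P),\qquad K\preceq W(x_1/8,\bar t).\tag{13}$$

**Step 2: the overlap lies in the common parts.** Let $G_q(t)=Y_2([0,y_q],t)$ with $q\ge1$, and let $m_0\le m\le1/2$. For $C_i=C(x,t)$ with $i\ge1$, we claim that
$$I(C_i;G_q(t)|M^m)=t\,D^*_{m/t}(x,y_q).\tag{14}$$

By Lemma 13 and (4), $I(W;W'|M^m)=h(C_i)-k_i(m-m_0)$. Since $C_i\preceq K_i(t)$, equation (12) gives $h(C_i|M^m)\ge h(C_i)-k_i(m-m_0)$. Therefore $I(W;W'|C_i,M^m)=0$.

Also $I(W;G_q(t)|W',M^m)=0$, because $D_{m/t}$ has the same value at $x$ and $2x$. These two facts imply $I(W;G_q(t)|C_i,M^m)=0$, which proves (14). By Lemma 14, the same argument proves (14) for $C_0$ when $q=L$ and $m=m_0$.

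**Step 3: a common observation time.** Write $G_q=G_q(\bar t)$. By (13), Lemma 13, (5) and (14),
$$I(K;G_q|M^m)\le\delta m\big[2^{q-1}-1+2^{q-1}f(S_q)\big]=I(C_P;G_q(t_*)|M^m).\tag{15}$$
Since $C_P\preceq K$ and $G_q(t_*)\preceq G_q$, equality holds, and
$$I(K;G_q|C_P,M^m)=I(K;G_q|G_q(t_*),M^m)=0.\tag{16}$$
All the times in (14) lie between $t_*$ and $\bar t$. So (14) remains true with $G_q$ in place of $G_q(t)$.

**Step 4: conditioning on $Z$.** Let $1\le i\le n+1$. By (12), $I(K;M^m|Z)=0$. Moreover,
$$I(Z;G_q|C_i,M^m)\le I(Z;K_i(t_i)|C_i,M^m)+I(Z;G_q|K_i(t_i),M^m)=0 .$$
The first term vanishes by (12) and (13), since $Z\preceq M^{1/2}$. The second vanishes by (16), since $C_P\preceq K_i(t_i)\preceq K$. The chain rule therefore gives
$$I(C_i;G_q,M^m|Z)=I(C_i;G_q|M^m)-I(Z;G_q|M^m).\tag{17}$$

Define $O_q=(G_q,M^{2^{-q}})$ and $\Theta=(G_L,M^{1/2})$, so that $O_q\preceq\Theta$. By (5) and (14), the first term on the right of (17) is
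$$\delta\left(\tfrac12-2^{-q}\right)+\tfrac\delta2f(T_i;S_q)\ \text{ for }O_q,\qquad\qquad\tfrac\delta2f(T_i)\ \text{ for }\Theta .$$

Take $i=n+1$, for which $T_i=\emptyset$. Equation (17) gives $I(C_{n+1};\Theta|Z)=0$, and hence $I(C_{n+1};O_q|Z)=0$. It follows that $I(Z;G_q|M^{2^{-q}})=\delta(\frac12-2^{-q})$. Substituting in (17) and (15), we get for $1\le i\le n$
$$I(C_i;O_q|Z)=\tfrac\delta2f(\{i\};S_q),\qquad I(C_i;\Theta|Z)=\tfrac\delta2f(\{i\}),\qquad I(K;O_q|Z)\le\tfrac\delta2f(S_q).\tag{18}$$

**Step 5: column 0.** We show that
$$C_0\preceq\Theta,\qquad I(C_i;C_0|Z)\ge\tfrac\delta2f(\{i\})\quad(1\le i\le n).\tag{19}$$

At level $\beta_0/2$ in column 0, the only full stream with unknown content is (a), and only its part $U$ is unknown. Row $L$ reveals $U$ at these scales. Hence $H^*_{\beta_0/2}(x,y_L)-B^*_{\beta_0/2}(y_L)$ is proportional to $x$. By Lemmas 11 and 14, the same is true of the actual entropies at $x_0/8$ and $x_0/4$. So the two samples defining $C_0$ are independent given $(G_L(t_0),M^{1/2})$. This proves $C_0\preceq\Theta$.

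By (14) and (15), $I(C_0;G_L)=\delta(1-m_0)=I(K;G_L)$. Thus $I(K;G_L|C_0)=0$, and so $I(C_i;G_L|C_0,Z)=0$. Since $S_L=[n]$, equation (18) gives
$$I(C_i;C_0|Z)\ge I(C_i;O_L|Z)=\tfrac\delta2f(\{i\}).$$

**Step 6: the polymatroid.** Condition also on $Z$, and multiply all entropies by $2/\delta$. For each $i\le n$, apply (F2) with $X=\{\Theta,C_0,O_1,\dots,O_L\}$ and $Y=C_i$. This gives an element $z_i\preceq\Theta$ that has the same mutual information as $C_i$ with each member of $X$. By (18) and (19),
$$h(z_i)=f(\{i\}),\qquad z_i\preceq C_0\preceq K,\qquad h(z_i|O_q)=f(S_q\cup\{i\})-f(S_q).$$

Let $S\subseteq[n]$, and choose $q$ with $S_q=S$. Then $z_S=(z_i)_{i\in S}$ is a function of both $K$ and $O_q$. Therefore
$$h(z_S)\le I(K;O_q)\le f(S),\qquad h(z_i|z_S)\ge h(z_i|O_q)=f(S\cup\{i\})-f(S).$$
Adding one element at a time, the second inequality gives $h(z_S)\ge f(S)$. Thus $f(S)=h(z_S)$ for every $S$, and $f$ is almost entropic. ∎

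## 8. Non-optimality of Linear Codes

Call a code *linear* if, given $Q$, each transmitted bit is an $\mathbb F_2$-linear function of finitely many message bits. The superposition and sub-block codes of [1] are linear.

**Theorem 15.** *There is a finite rational list for two transmitters that is achievable, but is not achievable by linear codes.*

*Proof.* Suppose that linear codes achieve $\mathcal R(f)$. Then the function $h$ of Section 5 lies in the closed cone generated by rank functions of binary subspace arrangements.

This cone is closed under conditioning. It also has the extension property (F2): for subspaces, take $z$ to be the intersection of the spans of $X$ and $Y$, and pass to limits by compactness. The converse proof therefore places $f$ in the same cone. In particular, $f$ satisfies Ingleton's inequality.

Some entropy function of four variables violates that inequality [17]. The almost entropic cone is convex and full-dimensional, so some rational almost entropic $f$ violates it as well. For this $f$, the list $\mathcal R(f)$ is achievable by Theorem 2, but not by linear codes. ∎

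## 9. Conclusion and Discussion

Achievability of finite rational lists over binary erasure channels is decidable for one transmitter and undecidable for every larger number. Two transmitters already encode membership in the almost entropic cones of all dimensions. No algorithmically checkable extension of the single-transmitter formula can therefore cover all such lists, and no family of linear codes is optimal in general.

The lists in the proof have many receivers and widely separated parameters. The proof does not settle the problem for a bounded number of receivers, for a bounded number of distinct rates, or for on-off networks with a fixed number of transmitters. It also leaves open whether achievable rates can be approximated by an algorithm to any prescribed accuracy.
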